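# THE CLUSTERING RADIUS OF PRECONDITIONED NONSYMMETRIC RATIONAL TOEPLITZ-PLUS-HANKEL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of an $N\times N$ Toeplitz-plus-Hankel matrix $A$ with the Ku–Kuo preconditioner $P$ is studied for rational generating functions without poles on the unit circle. For real symmetric centrosymmetric matrices with a nonsingular symbol, Ku and Kuo proved that all but a bounded number of the eigenvalues of $P^{-1}A$ lie within $O(\tau_N)$ of unity, where $\tau_N$ is the size of the tail of the generating sequences. They stated the same radius for nonsymmetric matrices. We show that this statement is false and find its sharp replacement. If $|\det P|^{1/N}$ is bounded away from zero and $N$ is large, the $k$th farthest eigenvalue lies within $C\tau_N(N/k)^p$ of unity for all $k\ge k_0$. Here $k_0$ depends only on the degree of the symbol, and $p$ is the highest order of a finite nonzero pole of its inverse. No symmetry is assumed, and the symbol may be singular at points of the unit circle. For every $p$ the bound is attained, up to a constant, for all $k_0\le k\le cN$. For nonsingular symbols we also determine the exact number of outliers and their limits.

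## 1. Introduction

Linear systems whose matrix is the sum of a Toeplitz matrix $T$ and a Hankel matrix $H$ occur in inverse scattering and in linear-phase filtering [9], [13]. Since such a matrix can be applied to a vector by the fast Fourier transform (FFT), these systems are well suited to preconditioned iterations. Ku and Kuo [9] constructed a preconditioner $P$ from the entries of $A=T+H$. For rational generating functions they described the spectrum of $P^{-1}A$ by the number of outliers and by the radius of the cluster at unity.

This description goes back to work on Toeplitz matrices by Chan and Strang [3], Trefethen [16], and Ku and Kuo [10], [11]. In [9, Theorem 2] the number of outliers is bounded by an integer $\eta$ determined by the poles of the generating functions. In [9, Theorem 3], $N-\eta$ eigenvalues are shown to lie within $O(\tau_N)$ of unity, where $\tau_N$ measures the tail of the generating sequences. The latter theorem requires $T$ and $H$ to be real, symmetric and centrosymmetric, and the symbol to be nonsingular on the unit circle. The same radius is asserted for nonsymmetric matrices in [9, (4.28)], but no proof is given there.

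Later work on rational symbols changed the preconditioner. Chan, Potts and Steidl [2] sampled the generating function of a non-Hermitian Toeplitz matrix and obtained only a bounded number of eigenvalues different from one. Oseledets and Tyrtyshnikov [14] and Tudisco, Di Fiore and Tyrtyshnikov [17] constructed preconditioners which differ from $A$ by a matrix of low rank plus a matrix of small norm. Such a splitting does not settle the radius for nonnormal matrices. With rank $d$, norm $O(\tau_N)$ and bounded $P^{-1}$, Weyl's product inequality bounds the $k$th largest distance from unity only by $C\tau_N^{1-d/k}$. This exceeds $\tau_N$ by a factor of the form $e^{cN/k}$.

Our main result, Theorem 2, replaces this exponential factor by $(N/k)^p$ for all $k$ beyond a threshold which depends only on the degree of the symbol. The exponent $p$ is the highest order of a pole of the inverse symbol in $\mathbb C\setminus\{0\}$, so zeros of the symbol matter even when they are far from the unit circle. The theorem holds for large $N$ and for complex sequences without any symmetry. In place of nonsingularity of the symbol it needs only an exponential lower bound on $|\det P|$. Theorem 3 shows that the factor $(N/k)^p$ cannot be reduced, even for real sequences with a nonsingular symbol. In particular, [9, (4.28)] fails whatever fixed number of outliers is allowed.

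The preconditioner is put in block form in §2. Its invertibility, the outliers and the clustering radius are treated in §3. Two test problems which establish sharpness are solved analytically in §4.

## 2. Construction of the preconditioner

Let $\mathbb T$ be the unit circle and $\mathbb T_N$ the set of $N$th roots of unity. Throughout,
$$f(z)=\sum_{n\in\mathbb Z}t_nz^n,\qquad g(z)=\sum_{n\in\mathbb Z}h_nz^n$$
are complex rational functions without poles on $\mathbb T$. Indices run from $0$ to $N-1$. Let $Je_j=e_{N-1-j}$ and $Se_j=e_{j+1\bmod N}$. The matrix and the preconditioner of [9] are
$$A=T+H,\qquad T=(t_{i-j}),\qquad H=J\,(h_{i-j}),$$
$$P=K_T+JK_H,\qquad K_T=\sum_{|n|<N}t_nS^n,\qquad K_H=\sum_{|n|<N}h_nS^n .$$
We measure the tail by
$$\tau_N=\sum_{|n|\ge N}(|t_n|+|h_n|).$$
In [9] the tail is replaced by its terms with $|n|=N$. We keep the sum, since these particular terms may vanish. Norms are spectral norms. The letters $c,C$ denote positive constants independent of $N$ and of the eigenvalue index, and $x\asymp y$ means $cy\le x\le Cy$.

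Following Merchant and Parks [12], we pass to $2\times2$ blocks. The *symbol* is
$$\Phi(z)=\begin{bmatrix}f(z)&g(1/z)\\ g(z)&f(1/z)\end{bmatrix}=\sum_n\Phi_nz^n,\qquad \Phi_{-n}=W\Phi_nW,\qquad W=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Its *degree* $d$ is the rank of the block Hankel matrix $(\Phi_{i+j+1})_{i,j\ge0}$. We assume $d\ge1$, since $P=A$ otherwise.

By realization theory [7, Ch. 6], there are a $d\times d$ matrix $F$ and matrices $X,Y$ such that
$$\Phi_n=XF^{n-1}Y,\qquad n\ge1,$$
and such that the block column $(XF^i)_{0\le i<d}$ and the block row $(F^jY)_{0\le j<d}$ have rank $d$. Multiplying $(\Phi_{N+i+j})_{0\le i,j<d}$ by their one-sided inverses gives
$$\|F^{N-1}\|\le C\max_{0\le j\le 2d-2}\|\Phi_{N+j}\|.\tag{2.1}$$
Hence the spectral radius $\rho$ of $F$ is less than one, $\tau_N$ decays exponentially, and
$$\tau_N\asymp\|F^{N-1}\|\ge\rho^{N-1}.\tag{2.2}$$

Define an isometry $Q:\mathbb C^N\to(\mathbb C^2)^N$ and an involution $\mathcal J$ by
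$$(Qx)_i=2^{-1/2}(x_i,x_{N-1-i})^T,\qquad (\mathcal Jy)_i=Wy_{N-1-i}.$$
Then $\mathcal JQ=Q$ and $QQ^*=(I+\mathcal J)/2$. With $\hat y(\omega)=\sum_i y_i\omega^i$ for $\omega\in\mathbb T_N$, we have $\widehat{\mathcal Jy}(\omega)=\omega^{-1}W\hat y(1/\omega)$.

Suppose that $\Psi(1/\omega)=W\Psi(\omega)W$ on $\mathbb T_N$. The block circulant $\mathcal C(\Psi)$, which multiplies $\hat y(\omega)$ by $\Psi(\omega)$, then commutes with $\mathcal J$. Therefore
$$\Pi(\Psi)=Q^*\mathcal C(\Psi)Q$$
preserves sums, products, adjoints and the identity. The range of $Q$ is described by $\hat y(1/\omega)=\omega W\hat y(\omega)$. Thus $\Pi(\Psi)$ is unitarily similar to a direct sum of *blocks*: the matrices $\Psi(\omega)$ for $\omega\in\mathbb T_N$ with $\operatorname{Im}\omega>0$, and one eigenvalue of $\Psi(\omega)$ for each real $\omega\in\mathbb T_N$. In particular, a system with matrix $\Pi(\Psi)$ is solved by the FFT in $O(N\log N)$ operations.

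We write $\langle\cdot\rangle_N$ for the average over $\mathbb T_N$ and put
$$u(z)=X(I-zF)^{-1},\qquad v(z)=z(I-zF)^{-1}Y+(I-z^{-1}F)^{-1}YW,$$
$$E(z)=XF^{N-1}(I-zF)^{-1}Y+WXF^{N-1}(I-z^{-1}F)^{-1}YW.$$
On $\mathbb T$ we have $E(z)=\sum_{n\ge0}(\Phi_{N+n}z^n+\Phi_{-N-n}z^{-n})$, so $\|E\|\le C\tau_N$ there.

**LEMMA 1.** *There are an $N\times d$ matrix $U$ and a $d\times N$ matrix $V$ such that*
$$P=\Pi(\Phi-E),\qquad P-A=UV-\Pi(E),\qquad V\Pi(\Psi)U=(I-F^N)\langle v\Psi u\rangle_N$$
*for every $\Psi$ as above. The matrices $U^*U$ and $VV^*$ have positive definite limits as $N\to\infty$.*

*Proof.* Direct multiplication gives $QA=(\Phi_{i-j})Q$ and $QP=\mathcal C(\sum_{|n|<N}\Phi_nz^n)Q$. The last symbol equals $\Phi-E$ on $\mathbb T_N$, which proves the first identity.

Next, $\mathcal C(\Phi)-(\Phi_{i-j})=\mathcal R+\mathcal J\mathcal R\mathcal J$, where
$$\mathcal R_{ij}=\sum_{l\ge1}\Phi_{i-j+lN}=\mathcal X_i\mathcal Y_j,\qquad \mathcal X_i=XF^i(I-F^N)^{-1},\qquad \mathcal Y_j=F^{N-1-j}Y.$$
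Let $\mathcal X$ and $\mathcal Y$ be the corresponding block column and block row. With $U=\sqrt2\,Q^*\mathcal X$ and $V=\sqrt2\,\mathcal YQ$ we get $\Pi(\Phi)-A=UV$, which proves the second identity.

Summing geometric series gives $\hat{\mathcal X}=u$ and $\mathcal Y(I+\mathcal J)y=(I-F^N)\langle v\hat y\rangle_N$. The third identity follows because $V\Pi(\Psi)U=\mathcal Y(I+\mathcal J)\mathcal C(\Psi)\mathcal X$.

Finally, $U^*U=\mathcal X^*(I+\mathcal J)\mathcal X$ and $\mathcal X^*\mathcal J\mathcal X\to0$. Hence $U^*U\to\sum_{i\ge0}(XF^i)^*XF^i>0$. The argument for $VV^*$ is the same. □

## 3. Analysis of the preconditioner

When $P$ is invertible, we order the eigenvalues of $P^{-1}A$, with multiplicity, so that
$$|\lambda_1-1|\ge|\lambda_2-1|\ge\dots\ge|\lambda_N-1|.$$
The numbers $1/(1-\lambda_k)$ with $\lambda_k\ne1$ are the zeros of the polynomial
$$q(\sigma)=\det\big(P-\sigma(P-A)\big)=\det\begin{bmatrix}\Pi(\Psi_\sigma)&\sigma U\\ V&I\end{bmatrix},\qquad \Psi_\sigma=\Phi+(\sigma-1)E.\tag{3.1}$$
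The second expression comes from Lemma 1. Reducing a low rank perturbation of a circulant to a determinant of fixed order is a standard device; see [1] for a recent use.

### 3.1. Invertibility of the preconditioner

We consider two hypotheses. The first is
$$\det\Phi(z)\ne0,\qquad z\in\mathbb T.\tag{3.2}$$
For real sequences $\det\Phi=|f|^2-|g|^2$ on $\mathbb T$, so (3.2) is the assumption [9, (4.2)] for large $N$. The second is that, for some $\kappa>0$ and some infinite set $\mathcal N$ of sizes,
$$|\det P|\ge\kappa^N,\qquad N\in\mathcal N.\tag{3.3}$$

**LEMMA 2.** *Condition (3.3) implies $\det\Phi\not\equiv0$. Conversely, let $\det\Phi\not\equiv0$, and let its zeros on $\mathbb T$, if any, be at distance at least $c/N$ from $\mathbb T_N$ for $N\in\mathcal N$. Then (3.3) holds after finitely many sizes are discarded.*

*Proof.* If $\det\Phi\equiv0$, every $2\times2$ block of $P$ has determinant $O(\tau_N)$, so $|\det P|^{1/N}\to0$.

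For the converse, $|\det\Phi(\omega)|\ge c\prod_\zeta|\omega-\zeta|$, where $\zeta$ runs over the zeros on $\mathbb T$ with multiplicity. On $\mathbb T_N$ this is at least a constant times a fixed power of $1/N$. Hence $|\det(\Phi-E)|\ge\frac12|\det\Phi|$ there for large $N$. Also $\prod_{\omega\in\mathbb T_N}|\omega-\zeta|=|\zeta^N-1|\ge c$. The block form of $P$ now gives
$$c^N\le\prod_{\omega\in\mathbb T_N}|\det(\Phi-E)(\omega)|\le C^N|\det P|.\qquad\square$$

Thus (3.2) implies (3.3) for all large $N$. Condition (3.3) also allows, for example, a zero of any order at $z=-1$ when $N$ is odd.

### 3.2. The number of outliers of $P^{-1}A$

As in [9], $\lambda_k$ is an outlier if it does not tend to one. We first compare $d$ with $\eta$. Let $m_{ab}$ be the order of the pole of the $(a,b)$ entry of $\Phi$ at a point $z_0$ with $1<|z_0|\le\infty$. The number $d$ is the McMillan degree of $\sum_{n\ge1}\Phi_nz^n$, to which each pole contributes the highest order that it has in any minor [7, Ch. 6]. Hence
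$$d\le\sum_{z_0}\max(m_{11}+m_{22},\,m_{12}+m_{21}).$$
The number $\eta$ of [9, (4.11)] is this sum with the term at infinity enlarged to $\max(m_{11},m_{21})+\max(m_{12},m_{22})$. Thus $d\le\eta$.

**THEOREM 1.** *Assume (3.2), and let $\gamma_1,\dots,\gamma_{d_0}$ be the nonzero eigenvalues, with multiplicity, of the $d\times d$ matrix*
$$G=\frac1{2\pi \mathrm i}\oint_{\mathbb T}v(z)\Phi(z)^{-1}u(z)\frac{dz}z .$$

(a) *There are exactly $d_0$ outliers. Suitably labelled, they converge to $1-\gamma_1,\dots,1-\gamma_{d_0}$.*

(b) *If $G$ is nonsingular, then $|\lambda_{d+1}-1|\le C\tau_N$ for large $N$.*

(c) *Suppose that $\Sigma\Phi$ is Hermitian positive definite on $\mathbb T$ for some $\Sigma\in\{\pm I,\pm W\}$. Then $G$ is nonsingular, and $|\lambda_k-1|\asymp\tau_N$ for $d<k\le cN$ and large $N$.*

*Proof.* If $|\sigma-1|\tau_N$ is below a small constant, $\Psi_\sigma$ is uniformly invertible on $\mathbb T$. In that region the zeros of $q$ are those of $\det(I-\sigma G_N(\sigma))$, where by Lemma 1
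$$G_N(\sigma)=V\Pi(\Psi_\sigma^{-1})U=G+o(1)+O(|\sigma-1|\tau_N).$$
Part (a) follows from Hurwitz's theorem.

If $\tau_N=0$, then $P-A=UV$ and (b) is clear. Otherwise take $|\sigma|=c/\tau_N$ with $c$ small. On this circle $\|G^{-1}(G_N-\sigma^{-1}I)-I\|<1$ for large $N$. Hence $\det(I-\sigma G_N)$ has winding number $d$, which proves (b).

In (c), $\Pi(\Sigma)$ is unitary, $\Pi(\Sigma)A$ is Hermitian, and $\Pi(\Sigma)P$ is bounded and uniformly positive definite for large $N$. Therefore $|\lambda_k-1|\asymp s_k(P-A)$, where $s_k$ is the $k$th largest singular value. Lemma 1 gives $s_d(P-A)\ge c$, so $d_0=d$ and (b) applies.

For the lower bound we may assume $\rho>0$. Since $F$ is invertible on the range of $F^d$, we have $\|F^N\|\ge c\|F^{N-1}\|$ for $N>d$. By (2.1) and (2.2), some $j$ with $1\le j<2d$ satisfies $\|\Phi_{N+j}\|\ge c\tau_N$. Moreover,
$$\langle z^{-j}E\rangle_N=\Phi_{N+j}+O(\tau_{2N-j})=\Phi_{N+j}+o(\tau_N).$$
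Thus $\langle\|E\|\rangle_N\ge c\tau_N$. As $\|E(\omega)\|=\|E(1/\omega)\|\le C\tau_N$, a fixed proportion of the blocks of $\Pi(E)$ have norm at least $c\tau_N$. The inequality $s_k(P-A)\ge s_{k+d}(\Pi(E))$ completes the proof. □

In the setting of [9, Theorem 3], $\Phi=fI+gW$ and each of $f\pm g$ has constant sign. Part (c) therefore applies and gives both the exact number of outliers and the exact order of the radius. The remaining difficulty arises when $G$ is singular or (3.2) fails.

### 3.3. The clustering radius of $P^{-1}A$

We now assume only (3.3). By Lemma 2, $\Phi^{-1}$ is a rational matrix function. Let $p$ be the highest order of a pole of its entries in $\mathbb C\setminus\{0\}$, with $p=0$ if there is none. If $\rho=0$, then $E=0$ for $N>d$, and $\lambda_k=1$ for $k>d$. We therefore suppose $\rho>0$.

The zeros of $q$ in a large disk are counted in four steps.

*Step 1:* Show that $\Psi_\sigma$ is invertible in a fixed annulus, except near finitely many points (Lemma 3).

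*Step 2:* Find a circle on which $q$ is not too small (Lemma 4).

*Step 3:* Bound the winding number of the determinant which remains when the boundary terms of the annulus are dropped (Lemma 5).

*Step 4:* Restore these terms by Rouché's theorem (Theorem 2).

To avoid degenerate cases, we replace $P$ and $A$ by $P+\varepsilon I$ and $A+\varepsilon I$, and let $\varepsilon\to0$ at the end. Formula (3.1) then holds with
$$\Psi_\sigma=\Phi+\varepsilon I+(\sigma-1)E .$$

Put $\chi(z)=\det(I-zF)\det(I-z^{-1}F)$. The functions $\chi$, $\chi u$, $\chi v$, $\chi\Phi$ and $\chi E$ are Laurent polynomials with exponents in $[-d,d]$. Let $Z$ be the set of zeros of $\chi\det(\chi\Phi)$ in $\mathbb C\setminus\{0\}$. It is nonempty and has at most $6d$ points. Let $0<\delta\le\frac12$ be so small that
$$Z\subset\{2\delta\le|z|\le1/(2\delta)\},\tag{3.4}$$
and write $\Omega=\{\delta<|z|<1/\delta\}$.

**LEMMA 3.** *There is $c_1\in(0,1]$, depending only on $\Phi$ and $\delta$, with the following property. If $0<r\le1$ and $|\varepsilon|+|\sigma-1|\tau_N\le c_1r^p$, then*
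$$\|(\Psi_\sigma-\Phi)\Phi^{-1}\|\le\tfrac12$$
*at every $z\in\overline\Omega$ with $\operatorname{dist}(z,Z)\ge r$.*

*Proof.* The point is that the poles of $E$ do not raise the exponent $p$. Put
$$M=\begin{bmatrix}I-zF&0\\0&I-z^{-1}F\end{bmatrix},\qquad w=M^{-1}\begin{bmatrix}Y\\YW\end{bmatrix},\qquad L=\begin{bmatrix}zX&z^{-1}WX\end{bmatrix}.$$
Then $\Phi=\Phi_0+Lw$ and $E=[\,XF^{N-1}\ \ WXF^{N-1}\,]\,w$.

For $z\ne0$ the matrices $M$ and $L$ have no common null vector. Indeed, at most one diagonal block of $M$ is singular because $\rho<1$, and $X$ annihilates no eigenvector of $F$ because $(XF^i)_{0\le i<d}$ has rank $d$. By compactness, $\|x\|\le C(\|Mx\|+\|Lx\|)$ on $\overline\Omega$.

Since $Mw$ is constant and $Lw\Phi^{-1}=I-\Phi_0\Phi^{-1}$, we obtain
$$\|w\Phi^{-1}\|\le C(1+\|\Phi^{-1}\|)\le Cr^{-p}$$
at the points in question. By (2.2), $\|(\Psi_\sigma-\Phi)\Phi^{-1}\|\le C(|\varepsilon|+|\sigma-1|\tau_N)r^{-p}$. □

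The next lemma is a simple minimum modulus estimate of Cartan's type.

**LEMMA 4.** *Let $q$ be a polynomial of degree at most $N$ with $q(0)\ne0$, and let $R>0$. For infinitely many $R'\in[R,2R]$,*
$$\min_{|\sigma|=R'}|q(\sigma)|\ge22^{-N}|q(0)|.$$

*Proof.* For every $a\ge0$ we have $\int_1^2\log|1-ax|\,dx\ge-\log(8e)$. If $a\le\frac14$, the integrand is at least $-\log2$. Otherwise the integral is at least $\log\frac14+\int_{-1/2}^{1/2}\log|x|\,dx=-\log(8e)$.

Write $q(\sigma)=q(0)\prod_{j=1}^N(1-\nu_j\sigma)$. On $|\sigma|=xR$ we have $\log|q/q(0)|\ge\sum_j\log\big|1-|\nu_j|Rx\big|$. Average over $x\in[1,2]$ and use $8e<22$. □

For Step 3, consider any function $\Gamma(\sigma,z)=\mathcal A(\sigma,z)/\mathcal B(\sigma,z)$. Here $\mathcal A$ is a $d\times d$ matrix polynomial and $\mathcal B$ is a scalar polynomial, both of degree at most $2$ in $\sigma$ and at most $6d$ in $z$. Suppose that $\mathcal B(\sigma,\cdot)$ has no zero on $\partial\Omega\cup\mathbb T_N$. The residue theorem for $\Gamma/(z(z^N-1))$ in $\Omega$ gives
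$$\langle\Gamma(\sigma,\cdot)\rangle_N=G^\flat(\sigma)+G^\sharp(\sigma),\tag{3.5}$$
where
$$G^\flat(\sigma)=\sum_{|\xi|<\delta}\operatorname*{Res}_{z=\xi}\frac{\Gamma}{z}+\sum_{\xi\in\Omega,\ \mathcal B(\sigma,\xi)=0}\operatorname*{Res}_{z=\xi}\frac{\Gamma}{z(1-z^N)},$$
$$G^\sharp(\sigma)=\frac1{2\pi \mathrm i}\oint_{|z|=1/\delta}\frac{\Gamma\,dz}{z(z^N-1)}+\frac1{2\pi \mathrm i}\oint_{|z|=\delta}\frac{z^N\Gamma\,dz}{z(1-z^N)}.$$

We need one result from real geometry. Call a subset of $\mathbb R^n$ *definable* if it is given by a first-order formula in real constants, $+$, $\times$, $<$, the real exponential, and the restrictions of $\sin$ and $\cos$ to $[0,2\pi]$. These sets belong to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [5]. Consequently they have the following property [6, §4].

> **Uniform finiteness.** If $\mathcal D\subset\mathbb R^{m+n}$ is definable, the number of connected components of the fibre $\{y:(x,y)\in\mathcal D\}$ is bounded independently of $x\in\mathbb R^m$.

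We divide the punctured plane into the $N$ disjoint sectors
$$\mathcal S_\omega=\{x\omega e^{\mathrm i\theta}:x>0,\ 0\le\theta<2\pi/N\},\qquad\omega\in\mathbb T_N .$$
The idea that $z^N$ has bounded complexity on such a sector comes from Khovanskii's theory of fewnomials [8]. Bounding a change of argument by counting the zeros of the real part is also classical.

**LEMMA 5.** *For every $d$ there is a positive integer $a_d$ with the following property. Let $\Gamma$ be as above, let $N,\ell\ge1$, $0<\delta<1$ and $R'>0$, and fix $\ell$ of the sectors. Suppose that for every $\sigma$ with $|\sigma|=R'$:*

(i) *$\mathcal B(\sigma,\cdot)$ has no zero on $\partial\Omega\cup\mathbb T_N$;*

(ii) *its zeros in $\Omega$ lie in the $\ell$ fixed sectors;*

(iii) *$D(\sigma)=\det(I-\sigma G^\flat(\sigma))\ne0$.*

*Then the winding number of $D$ along $|\sigma|=R'$ is at most $a_d\ell$.*

*Proof.* By (3.5), $D$ is continuous on the circle. We identify $\mathbb C$ with $\mathbb R^2$. As parameters we use the coefficients of $\mathcal A$ and $\mathcal B$, the numbers $\delta$ and $R'$, the labels $\omega$ of the sectors in use, and $N$ regarded as a real number.

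Call a sector *occupied* at $\sigma$ if it contains a zero of $\mathcal B(\sigma,\cdot)$ lying in $\Omega$. The points of the circle at which a given sector is occupied form a fibre of a definable set which depends only on $d$. This fibre has at most $a'$ components, where $a'=a'(d)\ge1$, and hence at most $2a'$ boundary points in the circle. Remove these boundary points for all $\ell$ sectors, together with one further point. At most $3a'\ell$ open arcs remain. On each arc the collection of occupied sectors is constant, and it has at most $6d$ members.

Fix one arc. We add its endpoints and the labels of its occupied sectors to the parameters, whose number is then bounded in terms of $d$. For $\xi=x\omega e^{\mathrm i\theta}\in\mathcal S_\omega$,
$$\xi^N=\exp(N\log x)(\cos N\theta+\mathrm i\sin N\theta),\qquad0\le N\theta<2\pi .$$
Thus $\xi^N$ is a definable function of $\xi$ and the parameters on the occupied sectors.

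For a given multiplicity of $\xi$, each residue in $G^\flat$ is a fixed rational function of $\sigma$, $\xi$, $\xi^N$, $N$ and the coefficients. The number of residues and the multiplicities are at most $6d+1$. It follows that the set of points of the arc where $\operatorname{Re}D=0$ is a fibre of a definable set which depends only on $d$. It therefore has at most $a''=a''(d)$ components.

On each of these components a continuous argument of $D$ is constant, by (iii). On each complementary subarc it changes by at most $\pi$. The change around the whole circle is at most $3a'\ell(a''+1)\pi$. □

**THEOREM 2.** *For every $d$ there is an integer $k_0=k_0(d)$ with the following property. Let $f$ and $g$ be rational without poles on $\mathbb T$, let their symbol have degree $d$, and let (3.3) hold. Then there is $C=C(f,g,\kappa)$ such that, for all sufficiently large $N\in\mathcal N$,*
$$|\lambda_k-1|\le C\,\tau_N\Big(\frac Nk\Big)^p,\qquad k_0\le k\le N.\tag{3.6}$$

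*Proof.* Put $k_0=24d(a_d+2)$. Since $k_0>d$, the case $\rho=0$ is already settled.

*Choice of parameters.* Let $B\ge1$ bound the norms of the first $N$ columns of the bordered matrix in (3.1), for all $N$ and whenever $|\varepsilon|+|\sigma-1|\tau_N\le1$. This bound does not involve $\delta$. Fix $\delta$ so that (3.4) holds and
$$B\rho^{-d}\delta<\kappa/22.\tag{3.7}$$
For $k_0\le k\le N$ set
$$r=\frac{\delta k}{k_0N},\qquad R=\frac{c_1r^p}{4\tau_N}.$$
Then $\delta/N\le r<\delta$. In particular $R\ge1$ for large $N$, uniformly in $k$.

For fixed $N$, every sufficiently small $\varepsilon>0$ satisfies $\varepsilon\le\tau_N$ and $|q(0)|\ge\kappa^N/2$, and makes $\Psi_0(\omega)$ nonsingular for all $\omega\in\mathbb T_N$. Take such an $\varepsilon$. For $|\sigma|\le2R$ we have $\varepsilon+|\sigma-1|\tau_N\le4R\tau_N=c_1r^p$, so Lemma 3 applies.

*Removal of the boundary terms.* Let $\Gamma=(I-F^N)v\Psi_\sigma^{-1}u$. It has the form required in Lemma 5, with
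$$\mathcal A=z^{3d}(I-F^N)(\chi v)\operatorname{adj}(\chi\Psi_\sigma)(\chi u),\qquad \mathcal B=z^{3d}\chi\det(\chi\Psi_\sigma).$$
By Lemma 3, the zeros of $\mathcal B(\sigma,\cdot)$ in $\overline\Omega$ lie within $r$ of $Z$, and $\|\Psi_\sigma^{-1}\|\le2\|\Phi^{-1}\|$ on $\partial\Omega$. Hence $G^\sharp$ is holomorphic on $|\sigma|\le2R$ and $\|G^\sharp\|\le C\delta^N$ there, uniformly in $k$ and $\varepsilon$. Define the holomorphic function
$$q^\flat(\sigma)=\det\begin{bmatrix}\Pi(\Psi_\sigma)&\sigma U\\V&I+\sigma G^\sharp(\sigma)\end{bmatrix}.$$

By (2.2), $|\sigma|\le1/\tau_N\le C\rho^{-N}$. The last $d$ columns of the matrices defining $q$ and $q^\flat$ therefore have norm $O(\rho^{-N})$ and differ by $O(\rho^{-N}\delta^N)$. Changing them one at a time and using Hadamard's inequality and (3.7), we find for large $N$
$$|q-q^\flat|\le C(B\rho^{-d}\delta)^N<\tfrac12(\kappa/22)^N .$$

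Lemma 4 provides a circle $|\sigma|=R'\in[R,2R]$ on which $|q|\ge\frac12(\kappa/22)^N$. We choose it to avoid the finitely many zeros of the polynomials $\sigma\mapsto\det\Psi_\sigma(\omega)$, $\omega\in\mathbb T_N$, none of which vanishes at $\sigma=0$. By Rouché's theorem, $q^\flat$ has no zero on this circle and has as many zeros inside it as $q$.

*Counting.* On the circle, Lemma 1 and (3.5) give $V\Pi(\Psi_\sigma)^{-1}U=G^\flat+G^\sharp$. Taking a Schur complement, we get
$$q^\flat(\sigma)=\det\Pi(\Psi_\sigma)\;\det(I-\sigma G^\flat(\sigma)).$$
Let $\ell$ be the number of sectors which meet the $r$-neighborhood of $Z$. By (3.4), a disk of radius $r$ about a point of $Z$ subtends an angle of at most $\pi r/(2\delta)$ at the origin. Hence
$$\ell\le6d(2+Nr/\delta)=6d(2+k/k_0).$$

By Lemma 5, the second factor of $q^\flat$ has winding number at most $a_d\ell$. The first factor is a polynomial which divides $\prod_{\omega\in\mathbb T_N}\det\Psi_\sigma(\omega)$. Each term of this product has degree at most two in $\sigma$. By Lemma 3, it can vanish in the disk only if $\omega$ lies within $r$ of $Z$, which holds for at most $\ell$ values of $\omega$. So the first factor has at most $2\ell$ zeros in the disk.

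Altogether, the number of zeros of $q$ in $|\sigma|<R'$ is at most
$$(a_d+2)\ell\le\frac{k_0}2+\frac k4<k .$$
Thus fewer than $k$ eigenvalues of $(P+\varepsilon I)^{-1}(P-A)$ exceed $1/R$ in modulus. Letting $\varepsilon\to0$ gives
$$|\lambda_k-1|\le\frac1R=\frac4{c_1}\Big(\frac{k_0}\delta\Big)^p\tau_N\Big(\frac Nk\Big)^p.\qquad\square$$

In particular, all but a bounded number of the eigenvalues lie within $O(N^p\tau_N)$ of unity. For each fixed $\theta>0$, all but $\theta N$ of them lie within $O(\tau_N)$.

## 4. Test problems

Both problems belong to one family. Let $b$ be a real monic polynomial of degree $m\ge2$ without zeros in $|z|\le1$. For $0<\mu<1$ and $-1<\alpha<1$, put
$$f(z)=\frac{b(z)}{1-\mu/z},\qquad g=\alpha f.\tag{4.1}$$
Then $t_m=1$, $t_n=0$ for $n>m$, and $t_{-n}=b(\mu)\mu^n$ for $n\ge0$. Hence $\tau_N\asymp|t_{-N}|\asymp\mu^N$.

The symbol is $\Phi=(I+\alpha W)\operatorname{diag}(f(z),f(1/z))$. Thus (3.2) holds, $d=\eta=m+1$, and $p$ is the highest multiplicity of a zero of $b$. Since $A=(I+\alpha J)T$ and $P=(I+\alpha J)K_T$, the matrix $P^{-1}A$ does not depend on $\alpha$. We compute with $\alpha=0$, so the conclusions also apply to Toeplitz matrices. From now on $q$ is given by (3.1), with $\varepsilon=0$.

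**LEMMA 6.** *Put $s=(\sigma-1)t_{-N}$, and let $s$ lie in a fixed compact set on which the zeros $z_1,\dots,z_m$ of $b+s$ satisfy $|z_j|>1$. Let $\Theta_N(s)$ be the sum of the finite residues of*
$$\frac{z^{N-1}}{(z-\mu)(b(z)+s)}.$$
*For $N>2m$ there is a real constant $c_N\ne0$ such that, for $|\sigma|\ge1$,*
$$q(\sigma)=c_N\sigma^{m+1}\Big[\Theta_N(s)+O\big(|z_1\cdots z_m|^N/|\sigma|\big)\Big].\tag{4.2}$$

*Proof.* The entries of $f(S)-T$ are $t_{i-j+N}+b(\mu)\mu^{N+j-i}/(1-\mu^N)$. Thus $f(S)-T=U_1\Lambda V_1$, where $U_1$ has the columns $(\mu^{N-1-i})_i,e_0,\dots,e_{m-1}$, and $V_1$ has the rows $(\mu^j)_j,e_{N-m}^T,\dots,e_{N-1}^T$. The matrix $\Lambda$ is the direct sum of $\mu b(\mu)/(1-\mu^N)$ and a fixed unit triangular matrix.

Put $M=b(S)+sI$ and $L=I-\mu S^{-1}$. Since $K_T=f(S)-t_{-N}L^{-1}$,
$$q(\sigma)=\det(L^{-1}M-\sigma U_1\Lambda V_1)=\frac{\det M\,\det(-\sigma\Lambda)}{1-\mu^N}\,\det\big(V_1M^{-1}LU_1-\sigma^{-1}\Lambda^{-1}\big).$$
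The matrices $V_1M^{-1}LU_1$ and $\Lambda^{-1}$ are uniformly bounded, and $|\det M|=\prod_j|z_j^N-1|$. Dropping $\sigma^{-1}\Lambda^{-1}$ therefore produces the error term in (4.2).

Next, $LU_1$ is $U_2=[e_{N-1},e_0,\dots,e_{m-1}]$ multiplied by a triangular matrix of determinant $1-\mu^N$. It remains to evaluate
$$\det M\,\det(V_1M^{-1}U_2)=\pm\det\begin{bmatrix}M&U_2\\V_1&0\end{bmatrix},$$
where, here and below, the sign depends only on $N$ and $m$.

Expand along the unit columns and unit rows. What remains consists of rows $m,\dots,N-2$ of $M$ and the row $(\mu^j)_j$, restricted to columns $0,\dots,N-m-1$. Without the last column, these rows of $M$ form a unit triangular matrix. So the determinant is $\pm x(\mu)$, where $x(z)=\sum_jx_jz^j$ and $(x_j)$ is the null vector of these rows with last entry one.

The null vector equations say that $(b+s)x-z^{N-1}$ has degree less than $m$. Cauchy's formula on a large circle now gives $x(\mu)=\Theta_N(s)$. □

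**Test Problem 1.** *The exponent is attained.* For $p\ge2$ let $m=p$ and $w_0=0$. For $p=1$ let $m=2$ and $w_0=1$. In (4.1) take
$$b(z)=(z-2)^m+w_0^m,\qquad\mu=3^{1-m}.\tag{4.3}$$
The zeros of $b$ have multiplicity $p$.

**THEOREM 3.** *For every $p\ge1$, the real generating functions (4.1), (4.3) satisfy (3.2), and for large $N$*
$$|\lambda_k-1|\ge c\,\tau_N\Big(\frac Nk\Big)^p,\qquad1\le k\le cN .$$

*Proof.* Let $s=w^m-w_0^m$ with $w_0\le w\le w_0+\frac12$. The zeros of $b+s$ are
$$z_j=2+we^{\mathrm i\pi(2j-1)/m},\qquad \tfrac32\le|z_j|\le\tfrac52 .$$
The largest in modulus are $z_1$ and $z_m=\bar z_1$. Since $|z_j|^2=4+w^2+4w\cos(\pi(2j-1)/m)$, the others satisfy $|z_j/z_1|\le e^{-cw}$.

For $w>0$, the residues at $z_1$ and $\bar z_1$ add up to $\beta_N(w)\cos\varphi_N(w)$, where
$$\beta_N=\frac{2|z_1|^{N-1}}{mw^{m-1}|z_1-\mu|}\ge c|z_1|^N,\qquad \varphi_N=(N-1)\arg z_1-\arg(z_1-\mu)-\frac{(m-1)\pi}m .$$
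The residues at the other $z_j$ are $O(\beta_Ne^{-cNw})$, and the residue at $\mu$ is $O(\mu^N)$.

Let $w\ge w_0+C_1/N$ with $C_1\ge1$. Then $s\ge N^{-m}$. For large $N$, the number $\sigma=1+s/t_{-N}$ is therefore real and of fixed sign, and $|\sigma|\ge cN^{-m}3^{(m-1)N}$. By Lemma 6,
$$\frac{q(\sigma)}{c_N\sigma^{m+1}\beta_N(w)}=\cos\varphi_N(w)+O(e^{-cC_1})+O\big(N^m(5/6)^{(m-1)N}\big).$$
Fix $C_1$ so large that the errors total less than one for large $N$.

We have $\frac d{dw}\arg z_1=2\sin(\pi/m)/|z_1|^2$, so $\varphi_N'\asymp N$. Hence, for a suitable $C_2$, the real polynomial $q$ changes sign as $w$ runs through any subinterval of $[w_0+C_1/N,\,w_0+\frac12]$ of length $C_2/N$.

For $1\le k\le cN$ this gives $k$ distinct zeros with $w-w_0\le Ck/N$. At these zeros $s\le C(k/N)^p$, and so $|\sigma|\le C(k/N)^p/\tau_N$. □

Thus (3.6) is sharp for every $p\ge1$. For $p=0$ it is sharp by Theorem 1(c), applied to $t_n=\mu^{|n|}$ and $g=0$.

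Theorem 3 also shows that, for every constant $C$, a positive proportion of the eigenvalues lie outside the disk of radius $C(|t_N|+|t_{-N}|+|h_N|+|h_{-N}|)$ about unity. This disproves [9, (4.28)] under the standing assumptions of that paper.

**Test Problem 2.** *The threshold $k_0$ cannot be replaced by $\eta+1$.* In (4.1) take $\mu=\frac34$ and $b(z)=(z-\mu)^2+\mu^2$. Then $p=1$ and $d=\eta=3$, and the zeros of $b$ have modulus $\beta=3\sqrt2/4>1$. With $w=(\mu^2+s)^{1/2}$,
$$\Theta_N(s)=\frac{2\mu^{N-1}-(\mu+\mathrm iw)^{N-1}-(\mu-\mathrm iw)^{N-1}}{2w^2}.$$

Let $N\equiv3\pmod4$. The sum $(\mu+\mathrm iw)^{N-1}+(\mu-\mathrm iw)^{N-1}$ then vanishes at $s=0$, where its derivative has modulus $\asymp N\beta^N$. Its second derivative is $O(N^2\beta^N)$ for $|s|\le1/N$.

On the circle $|\sigma|=0.9^N/|t_{-N}|$ we have $s=\sigma t_{-N}(1+o(1))$. Therefore $\Theta_N(s)=\alpha_Ns(1+o(1))$ there, with a constant $\alpha_N$ of modulus $\asymp N\beta^N$. The error term in (4.2) is $O((\beta^2\mu/0.9)^N)=O((15/16)^N)$. This is negligible, because $0.9\beta>0.95$.

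Hence $q$ has winding number $3+1=4$ on the circle. For large $N\equiv3\pmod 4$ it follows that
$$|\lambda_{\eta+1}-1|\ge c\,(10/9)^N\tau_N .$$

## 5. Conclusion

For rational generating functions without poles on the unit circle, and under the determinant condition (3.3), the eigenvalues of $P^{-1}A$ satisfy $|\lambda_k-1|\le C\tau_N(N/k)^p$ for large $N$ and $k\ge k_0(d)$. The dependence on $N$ and $k$ is best possible for every $p$. For a nonsingular symbol the outliers are determined by the $d\times d$ matrix $G$, and the radius $O(\tau_N)$ of the symmetric theory persists when $G$ is nonsingular.

Our proof gives no numerical value for $k_0(d)$. Test Problem 2 shows that $d+1$ does not suffice in general, and we do not know the smallest admissible value.

## References

[1] C. Bordenave, F. Chapon, and M. Capitaine, *Outliers of perturbations of banded Toeplitz matrices*, arXiv:2410.16439, 2024.

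[2] R. H. Chan, D. Potts, and G. Steidl, *Preconditioners for non-Hermitian Toeplitz systems*, Numer. Linear Algebra Appl., 8 (2001), pp. 83–98.

[3] R. H. Chan and G. Strang, *Toeplitz equations by conjugate gradients with circulant preconditioner*, SIAM J. Sci. Stat. Comput., 10 (1989), pp. 104–119.

[4] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998. (Background for §3.3.)

[5] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math., 85 (1994), pp. 19–56.

[6] ——, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[7] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[8] A. G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.

[9] T.-K. Ku and C.-C. J. Kuo, *Preconditioned iterative methods for solving Toeplitz-plus-Hankel systems*, USC-SIPI Report 181, June 1991; SIAM J. Numer. Anal., 30 (1993), pp. 824–845. Statements and numbering are quoted from the report.

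[10] ——, *Spectral properties of preconditioned rational Toeplitz matrices*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 146–165.

[11] ——, *Spectral properties of preconditioned rational Toeplitz matrices: the nonsymmetric case*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 521–544.

[12] G. A. Merchant and T. W. Parks, *Efficient solution of a Toeplitz-plus-Hankel coefficient matrix system of equations*, IEEE Trans. Acoust., Speech, Signal Processing, ASSP-30 (1982), pp. 40–44.

[13] M. K. Ng, *Fast iterative methods for solving Toeplitz-plus-Hankel least squares problems*, Electron. Trans. Numer. Anal., 2 (1994), pp. 154–170.

[14] I. Oseledets and E. Tyrtyshnikov, *A unifying approach to the construction of circulant preconditioners*, Linear Algebra Appl., 418 (2006), pp. 435–449.

[15] P. Schmidt and F. Spitzer, *The Toeplitz matrices of an arbitrary Laurent polynomial*, Math. Scand., 8 (1960), pp. 15–38. (Source of the mechanism used in §4, in which roots of equal modulus produce eigenvalues.)

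[16] L. N. Trefethen, *Approximation theory and numerical linear algebra*, in Algorithms for Approximation II, J. C. Mason and M. G. Cox, eds., Chapman and Hall, 1990.

[17] F. Tudisco, C. Di Fiore, and E. E. Tyrtyshnikov, *Optimal rank matrix algebras preconditioners*, Linear Algebra Appl., 438 (2013), pp. 405–427.
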